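# BIC for Variable Length Markov Chains with Exogenous Covariates: Consistency, Failure and Minimal Penalties

Claude

*Autonomous unpublished manuscript*

*Abstract:* The beta-context model is a binary variable length Markov chain whose transitions depend on past exogenous covariates through a logistic link. We determine which likelihood penalties recover its context tree and covariate lags when neither is bounded in advance and the covariates form a general stationary ergodic process. If the covariates have all exponential moments, BIC is strongly consistent, as is every penalty $c\log n$ per parameter with $c>0$. No penalty of smaller order is, even for bounded covariates. If only a variance or a single exponential moment is assumed, the critical penalty jumps to $\log n$ per parameter, twice that of BIC, and the dimension selected by BIC can diverge almost surely. The consistency proof rests on a likelihood ratio inequality for logistic regression that allows arbitrary design vectors, selected according to the recent responses.

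## 1. Introduction

Fitting a chain with memory of variable length (Rissanen, 1983; Bühlmann and Wyner, 1999) means choosing among infinitely many context trees. Without covariates, BIC makes this choice correctly with no prior bound on the memory. Csiszár and Shields (2000) proved this for the Markov order, and Csiszár (2002) extended it to every penalty $c\log n$. For context trees it was proved by Csiszár and Talata (2006) up to depth $o(\log n)$, and by Garivier (2006) with no limit on the depth. Under a logarithmic bound on the order, penalties of the order $\log\log n$ proposed by Hannan and Quinn (1979) suffice (van Handel, 2011).

Zambom, Kim and Garcia (2019) attach to each context a logistic regression on its own number of past covariate values. They prune a tree of depth $O(\log n)$ by likelihood ratio tests, analyze the tests through their $\chi^2$ limits, and in practice tune the procedure by BIC. The results above do not say whether BIC can be trusted in this model. The likelihood is no longer a function of word counts, and ergodicity gives no quantitative control of the design seen at rare contexts or long lags. Selection results for logistic regression, such as Qian and Field (2002) and Barber and Drton (2015), restrict the candidate models and assume a well-conditioned design.

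We show that the answer depends on the tails of the covariates. When all exponential moments are finite, the Csiszár–Shields theorem carries over in full: BIC is strongly consistent with no bound on depth or lags, and with no mixing or eigenvalue condition. The order $\log n$ is also necessary, already for bounded covariates. With exponential tails, however, BIC can be wrong for all large $n$, even for a first order chain with one covariate. The critical constant in $c\log n$ is then exactly $1$, whereas BIC uses $1/2$.

The closest work to our main inequality is Chardon, Pathak and Zhivotovskiy (2026). For $n$ independent responses and $k\ge3$ regressors, they show that the worst-case log-likelihood ratio has order $k\log(en/k)$, and they remove the logarithm for special designs such as Gaussian ones. An adaptive form of their counting bound handles $c>1$, but it cannot reach BIC. For independent responses with true log-odds bounded by $B$, our Lemma 1 gives the order $k(1+B+\log\log n)$ for every design. Its general form covers chains, at a price only logarithmic in the mixing time and in the context length.

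Section 2 defines the model and the estimator and states the consistency theorem. Section 3 shows that its conditions on the penalty are sharp. All proofs are in the Supplementary Material.

## 2. Penalized Likelihood for the Beta-Context Model

### 2.1 Binary State Space

Let $\sigma(v)=e^v/(1+e^v)$, $p(1\mid v)=\sigma(v)$ and $p(0\mid v)=\sigma(-v)$. Words are written with the most recent symbol first. A *tree* is a finite set $\tau$ of binary words containing exactly one prefix of each infinite past. The prefix of $Y_{t-1}Y_{t-2}\cdots$ in $\tau$ is the *context* at time $t$. The covariates $X_t$ take values in $\mathbb R^d$, $d\ge1$.

**Definition 1.** A *model* $M$ is a tree $\tau$ with a lag $h_u\ge0$ for each $u\in\tau$. When the context at time $t$ is $u$, the parameter $\theta=(\alpha^u,\beta^u_j)$ assigns to $Y_t=1$ the log-odds
$$\eta_t(\theta)=\alpha^u+\sum_{j=1}^{h_u}\langle\beta^u_j,X_{t-j}\rangle .$$
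The dimension is $k(M)=\sum_{u\in\tau}(1+dh_u)$. We write $\mathcal M$ for the family of all models. The family $\mathcal M_0$ of those with $h_u\le|u|$ for all $u$ is the one considered by Zambom, Kim and Garcia (2019).

Throughout, $X=(X_t)_{t\in\mathbb Z}$ is stationary and ergodic, and
$$P(Y_t=1\mid X,\ Y_s,\ s<t)=\sigma(\eta_t),\qquad \eta_t=\eta_t(\theta^*), \tag{2.1}$$
for some model whose tree $\tau^*$ has depth $r$. Conditioning on the whole of $X$ expresses exogeneity.

The pair $(X,Y)$ is stationary and ergodic (compare Fokianos and Truquet, 2019). Indeed, write $Y_t=1\{U_t\le\sigma(\eta_t)\}$ with i.i.d. uniform $U_t$ independent of $X$. A run of $r$ sufficiently small uniforms forces $r$ ones whatever the past. Such runs occur infinitely often in the past, so $Y$ is a shift-equivariant function of the ergodic process $(X,U)$.

**Definition 2.** A model is *correct* if $\eta_t(\theta)=\eta_t$ almost surely for one of its parameters. It is *minimal* in a family $\mathcal F\subseteq\mathcal M$ if it has the least dimension among the correct models of $\mathcal F$.

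### 2.2 The Estimator

Call a time $t\in\{1,\dots,n\}$ with context $u$ *usable* if $t>\max(|u|,h_u)$. This can be decided from the sample, and every $t\ge k(M)$ is usable. Let $L_n(M)$ be the supremum over $\theta$ of the product with a factor $p(Y_t\mid\eta_t(\theta))$ at each usable time and a factor $1/2$ at each other time. Given a penalty $f(n)>0$, let $\hat M_n$ be any maximizer over $\mathcal F$ of
$$\log L_n(M)-k(M)f(n). \tag{2.2}$$
BIC is the choice $f(n)=\frac12\log n$.

After adding $n\log2$, the criterion is a sum of scores over the leaves. For $\mathcal F=\mathcal M$ or $\mathcal M_0$ it is therefore maximized exactly by the usual pruning recursion (Csiszár and Talata, 2006), using $O(n^3)$ logistic fits.

**Step 1.** For each word $u$ occurring in the sample, compute its best score $s(u)$ over the allowed lags.

**Step 2.** Put $V(u)=-f(n)$ for words that do not occur, and $V(u)=\max\{s(u),V(u0)+V(u1)\}$ otherwise. Starting at the root, split $u$ whenever the second term is larger.

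### 2.3 Consistency of the Estimator

We use the following conditions.

C1: $E\,e^{a|X_0|}<\infty$ for every $a>0$.

C2: $E|X_0|^2<\infty$.

C3: For every $h$, no nonzero affine function of $(X_1,\dots,X_h)$ vanishes almost surely.

Bounded and Gaussian covariates satisfy C1. Condition C3 serves only to identify the coefficients. In Lemmas 1 and 2 and their proofs, $C$ denotes an absolute constant that may change from line to line.

**Lemma 1.** Let $n\ge3$, $k\ge1$, $r\ge0$ and $D\ge\max(r,1)$. Let $Y_1,\dots,Y_n$ be binary, with fixed symbols before time $1$, and let $P(Y_t=1\mid Y_s,\ s<t)=\sigma(\eta_t)$. Suppose that

- $\eta_t\in[-B,B]$ is a function of $t$ and the preceding $r$ symbols;
- $Z_t\in\mathbb R^k$ is a function of $t$ and the preceding $D$ symbols;
- for each $t$, the pair $(\eta_t,Z_t)$ takes at most $J$ values as these symbols vary.

For $x\ge1$ put $m=D+r\lceil e^{r(B+1)}(x+\log n)\rceil$. Then, with probability at least $1-21e^{-x}$,
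$$\sup_{\theta\in\mathbb R^k}\sum_{t=1}^n\log\frac{p(Y_t\mid\eta_t+\langle\theta,Z_t\rangle)}{p(Y_t\mid\eta_t)}\le C\big\{x+k\,[B+\log(2mJ\log n)]\big\}.$$

Nothing is assumed about the size or conditioning of the $Z_t$, and the supremum need not be attained. Fixed design regression is the case $r=0$, $D=J=m=1$.

The next lemma controls all models at once. Define
$$\Lambda_n(M)=\log L_n(M)-\sum_{t=1}^n\log p(Y_t\mid\eta_t).$$
Let $B_n$ be the largest absolute value that the true log-odds can take, given $X$, over all times $1\le t\le n$ and all contexts in $\tau^*$.

**Lemma 2.** Under (2.1), almost surely, the following hold for all large $n$ and all $M\in\mathcal M$:

a) $\Lambda_n(M)\le k(M)(\log n+4)+2\log n$;

b) $\Lambda_n(M)\le C\big\{\log n+k(M)\,[(r+1)(B_n+1)+\log\log n]\big\}$.

**Theorem 1.** Let $\mathcal F\subseteq\mathcal M$ contain a correct model, and let $f(n)=o(n)$. Assume either

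(i) C1 and $\liminf f(n)/\log n>0$, or

(ii) C2 and $\liminf f(n)/\log n>1$.

Then, almost surely:

a) $\hat M_n$ is minimal in $\mathcal F$ for all large $n$.

b) If C3 holds and $\mathcal F$ is $\mathcal M$ or $\mathcal M_0$, the minimal model is unique. Its tree and all its lags are thus eventually recovered.

c) In the setting of b), the maximum likelihood estimator in $\hat M_n$ eventually exists and has error $O(\sqrt{\log\log n/n})$.

In particular, BIC is strongly consistent under C1. Taking for $\mathcal F$ the models with a single leaf gives the same conclusion for unrestricted lag selection in logistic regression.

## 3. Sharpness of the Penalties

In this section $\mathcal M_0\subseteq\mathcal F\subseteq\mathcal M$, and $d\ge1$ is arbitrary. The first result shows that the condition on $f$ in (i) is necessary.

**Theorem 2.** Let $f$ be nondecreasing with $\liminf f(n)/\log n=0$. There is a bounded stationary ergodic $X$ with the following property. If $Y$ is a sequence of fair coin tosses independent of $X$, then almost surely $\hat M_n$ differs from the true one-parameter model for infinitely many $n$.

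The second shows that the constant in (ii) cannot be lowered, and that one exponential moment cannot replace C1.

**Theorem 3.** Let $c<1$ and $a>0$. There are a stationary, ergodic, $\beta$-mixing process $X$ with $Ee^{a|X_0|}<\infty$, a true model with $\tau^*=\{0,1\}$ and one lag at each leaf, and a constant $c'>0$ such that, almost surely,
$$k(\hat M_n)\ge c'(\log n)^4\quad\text{for all large $n$ at which } f(n)\le c\log n .$$

Theorem 3 comes from the interaction of memory and covariates. Large covariates make the chain visit a context again and again until a transition of probability about $n^{-1+\epsilon}$ occurs. The chain remembers that transition and stops visiting the context. The rare outcome is then the last of a series of observations, and one coefficient suffices to fit it. That coefficient gains almost $\log n$.

Together the theorems give the following characterization. Here "consistent" means that Theorem 1a) holds for every true model and every stationary ergodic covariate process in the stated class.

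**Corollary 1.**

a) For bounded covariates, and also under C1, a nondecreasing penalty $f(n)=o(n)$ is consistent if and only if $\liminf f(n)/\log n>0$.

b) Under C2, and also under $Ee^{a|X_0|}<\infty$ for one fixed $a>0$, the penalty $c\log n$ is consistent if $c>1$ and inconsistent if $c<1$.

We do not settle the case $c=1$, and we treat only binary chains. The processes in Theorems 2 and 3 are built for the purpose. They do not show that BIC fails for a particular heavy-tailed model, such as independent or GARCH covariates.

# Supplementary Material

## S1. Proofs of Lemmas 1 and 2

We begin with an adaptive form of the Shtarkov sum bound of Chardon, Pathak and Zhivotovskiy (2026, Lemma 2.2).

Let $a_1,\dots,a_Q$ be affine functions on $\mathbb R^k$. For $\xi\in\mathbb R^Q$, let $\mathcal P(\xi)$ be the set of patterns $(1\{a_i(\theta)\ge\xi_i\})_{i\le Q}$, $\theta\in\mathbb R^k$. This class has VC dimension at most $k$, so by Sauer (1972)
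$$|\mathcal P(\xi)|\le\sum_{j\le k}\binom Qj\le(Q+1)^k,\qquad\text{and}\quad |\mathcal P(\xi)|\le(eQ/k)^k\ \text{ if }Q\ge k. \tag{S1.1}$$

**Lemma S1.** Let $Y_1,\dots,Y_n$ be binary and adapted, with conditional probabilities $p_t(\cdot)>0$. At each time, on the basis of the past, either skip or choose an index $i_t$ not chosen before. Then, with the product over the times not skipped,
$$E\sup_\theta\prod_t\frac{p(Y_t\mid a_{i_t}(\theta))}{p_t(Y_t)}\le\max_\xi|\mathcal P(\xi)| .$$

*Proof.* Let the $\xi_i$ be i.i.d. with distribution function $\sigma$, independent of everything else. For a fixed path, $\prod_tp(Y_t\mid a_{i_t}(\theta))$ is the probability over $\xi$ that the pattern of $\theta$ equals $Y_t$ at every $i_t$. The supremum is therefore at most
$$E_\xi\sum_{\omega\in\mathcal P(\xi)}\prod_t\frac{1\{\omega_{i_t}=Y_t\}}{p_t(Y_t)}.$$
For fixed $\omega$ the last product is the final value of a martingale of mean one. ∎

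**Proof of Lemma 1**

*Step 1: independent blocks.* We use blocking in the manner of Yu (1994). Put $\rho=e^{-B-1}\le\sigma(-B)$, and generate $Y_t=1\{U_t\le\sigma(\eta_t)\}$ from i.i.d. uniforms. Cut $\{1,\dots,n\}$ into consecutive blocks $I_1,I_2,\dots$ of length $m$, the last possibly shorter. For $b\ge2$, replace the chain on $I_b$ by a copy that uses the same uniforms but starts at the beginning of $I_{b-1}$ from a past of zeros.

Suppose the first $m-D$ times of $I_{b-1}$ contain $r$ consecutive uniforms below $\rho$. Then the copy and the original agree on the last $D$ times of $I_{b-1}$ and on $I_b$. By the choice of $m$, this happens for all $b$ with probability at least $1-e^{-x}$; for $r=0$ agreement is automatic. Copies belonging to blocks of the same parity are independent. It thus suffices to prove the bound for the copies of one parity, with failure probability $10e^{-x}$. From now on $Y_t$ refers to these copies.

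An *item* $i=(t,\eta_i,z_i)$ is a time in one of these blocks together with a possible value of $(\eta_t,Z_t)$. Let $S_i$ indicate that this value occurs; it is determined by the uniforms before $t$. Put $\pi_i=ES_i$ and $\pi(\mathcal E)=\sum_{i\in\mathcal E}\pi_i\le n$. For a set $\mathcal E$ of items let
$$F_{\mathcal E}(\theta)=\sum_{i\in\mathcal E}S_i\log\frac{p(Y_t\mid\eta_i+\langle\theta,z_i\rangle)}{p(Y_t\mid\eta_i)},$$
and write $F$ for the sum over all items. For fixed $\mathcal E$ and $\theta$ we have $Ee^{F_{\mathcal E}(\theta)}=1$.

If $W=\sum_ic_iS_i$ with fixed $c_i\in[0,1]$, then $W$ is a sum of independent variables in $[0,m]$. Hence $Ee^{W/m}\le e^{2EW/m}$ and $Ee^{-W/m}\le e^{-EW/(2m)}$. So each of
$$W\le2EW+my,\qquad EW\le2W+2my \tag{S1.2}$$
fails with probability at most $e^{-y}$.

*Step 2: a rough localization.* Let $p_i=\sigma(\eta_i)$, $q_i=\sigma(\eta_i+\langle\theta,z_i\rangle)$ and $\tilde q_i=(\lfloor nq_i\rfloor+1)/(n+1)$, and regard these numbers also as Bernoulli laws. Then $|q_i-\tilde q_i|\le1/n$ and $q_i(\cdot)\le(1+1/n)\tilde q_i(\cdot)$. By (S1.1), the vector $\tilde q$ takes at most $(n^2J+1)^k$ values as $\theta$ varies. Put $y=x+k\log(n^2J+1)$.

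Bernoulli laws satisfy $\sqrt{pq}+\sqrt{(1-p)(1-q)}\le e^{-(p-q)^2/4}$. For each value of $\tilde q$, the exponential of
$$\frac12\sum_iS_i\log\frac{\tilde q_i(Y_t)}{p_i(Y_t)}+\frac W4,\qquad W=\sum_iS_i(p_i-\tilde q_i)^2,$$
therefore has mean at most one. Outside an event of probability $2e^{-x}$, this expression is at most $y$ and the second bound in (S1.2) holds, for all values of $\tilde q$.

Now suppose $F(\theta)\ge0$. The sum of logarithms above is then at least $-1$. This gives successively $W\le4y+2$, $\sum\pi_i(p_i-\tilde q_i)^2\le14my$ and $\sum\pi_i(p_i-q_i)^2\le30my$. Since $|\sigma(\eta_i+v)-\sigma(\eta_i)|\ge\frac\rho4\min(|v|,1)$, the point $\theta$ lies in the deterministic set
$$K=\Big\{\theta:\sum_i\pi_i\min(\langle\theta,z_i\rangle^2,1)\le A\Big\},\qquad A=480\,my/\rho^2\ge k .$$
As $F(0)=0$, it remains to bound $F$ on $K$.

*Step 3: a random ellipsoid and a small exceptional set.* This step combines the leverage sampling argument of Cohen et al. (2015) with a survival estimate of the kind used by Karger and Stein (1996).

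Let $R=\lceil\log_2(4n)\rceil$ and $w=4AR$. Start with the set $\mathcal E_0$ of all items and perform rounds $l=0,\dots,R-1$, using randomness independent of the data. If $\pi(\mathcal E_l)\le w$, put $\mathcal E_{l+1}=\mathcal E_l$ and $G_l=0$. Otherwise draw $4k$ items independently from $\mathcal E_l$, with probabilities proportional to $\pi_i$. Let $H_l$ be the sum of their matrices $z_iz_i^\top$, and put
$$G_l=\frac{\pi(\mathcal E_l)}{4k}H_l,\qquad \mathcal E_{l+1}=\{i\in\mathcal E_l:z_iz_i^\top\not\preceq H_l\}.$$
Finally let $\mathcal E=\mathcal E_R$ and $G=\sum_lG_l$.

An item removed in round $l$ satisfies $z_iz_i^\top\preceq4kG/\pi(\mathcal E_l)$. Thus $z_i=G^{1/2}\zeta_i$ with $|\zeta_i|^2\le4k/\pi(\mathcal E_l)$. Consequently
$$|\zeta_i|\le1\quad(i\notin\mathcal E),\qquad\sum_{i\notin\mathcal E}\pi_i|\zeta_i|^2\le4kR. \tag{S1.3}$$
We claim that for each $\theta\in K$,
$$P\big(\pi(\mathcal E)\le w,\ \theta^\top G\theta\le8AR\big)\ge\tfrac12e^{-2k}. \tag{S1.4}$$

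Let $\mathcal B=\{i:|\langle\theta,z_i\rangle|>1\}$, so that $\pi(\mathcal B)\le A$. Modify the procedure by drawing from $\mathcal E_l\setminus\mathcal B$ instead of $\mathcal E_l$. Under the original procedure, every sequence of draws has at least $(1-A/w)^{4kR}\ge e^{-2k}$ times its modified probability. It suffices to show that the event in (S1.4) has modified probability at least $1/2$.

Take any $4k+1$ vectors in $\mathbb R^k$, with $H=\sum zz^\top$ and pseudoinverse $H^+$. The leverages $z^\top H^+z$ sum to at most $k$, and a leverage at most $1/2$ implies $zz^\top\preceq H-zz^\top$. So this domination fails for at most $2k$ of the vectors. By exchangeability, a round with draws at least halves $\pi(\mathcal E_l\setminus\mathcal B)$ in conditional expectation. Hence
$$E\big[\pi(\mathcal E\setminus\mathcal B)\,1\{\pi(\mathcal E)>w\}\big]\le n2^{-R}\le\tfrac14 .$$
As $w-A\ge1$, we get $P(\pi(\mathcal E)>w)\le1/4$. Also, in a round with draws,
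$$E[\theta^\top G_l\theta\mid\mathcal E_l]=\frac{\pi(\mathcal E_l)}{\pi(\mathcal E_l\setminus\mathcal B)}\sum_{i\in\mathcal E_l\setminus\mathcal B}\pi_i\langle\theta,z_i\rangle^2\le2A .$$
Therefore $P(\theta^\top G\theta>8AR)\le1/4$, and (S1.4) follows.

*Step 4: the exceptional items.* Fix an outcome $(\mathcal E,G)$ with $\pi(\mathcal E)\le w$, and put $x'=x+3k$. Call a block *active* if an item of $\mathcal E$ occurs in it. By (S1.2), at most $2w+mx'$ blocks are active, except with probability $e^{-x'}$.

For each block, reveal the uniforms driving its copy strictly before the first time at which an item of $\mathcal E$ occurs, or all of them if there is no such time. These times are predictable and the copies are independent, so the unrevealed uniforms remain i.i.d. The active blocks are now known. On the event above they contain at most $Q=mJ(2w+mx')$ items. Apply Lemma S1 conditionally to this list, and then Markov's inequality. Except with total probability $2e^{-x'}$,
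$$\sup_{\theta}F_{\mathcal E}(\theta)\le k\log(eQ/k)+x'. \tag{S1.5}$$

*Step 5: the other items.* Regard $F_{\mathcal E^c}$ as a function of $\varphi=G^{1/2}\theta$, using $\langle\theta,z_i\rangle=\langle\varphi,\zeta_i\rangle$. By (S1.2) and (S1.3), except with probability $e^{-x'}$,
$$T:=\sum_{i\notin\mathcal E}S_i|\zeta_i|^2\le8kR+mx'.$$
Let $\epsilon=(mR)^{-1/2}$. Round the coordinates of $\varphi$ independently and without bias to neighboring multiples of $\epsilon$, obtaining $\varphi'$. The functions $v\mapsto\log p(\cdot\mid\eta+v)+v^2/8$ are convex. Jensen's inequality over the rounding gives
$$F_{\mathcal E^c}(\varphi)\le E_{\varphi'}F_{\mathcal E^c}(\varphi')+\epsilon^2T/32\le E_{\varphi'}F_{\mathcal E^c}(\varphi')+x'.$$
If $|\varphi|^2\le8AR$, then $|\varphi'|\le\sqrt{8AR}+\epsilon\sqrt k$. By comparison of volumes there are at most $(CmR^2A/k)^{k/2}$ such lattice points, and $Ee^{F_{\mathcal E^c}}=1$ at each. Hence, except with total probability $2e^{-x'}$,
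$$\sup_{\theta^\top G\theta\le8AR}F_{\mathcal E^c}(\theta)\le\frac k2\log(CmR^2A/k)+2x'. \tag{S1.6}$$

*Step 6: conclusion.* Say that an outcome with $\pi(\mathcal E)\le w$ *fails* if the data violate (S1.5) or (S1.6). Each outcome fails with probability at most $4e^{-x'}$. By Fubini's theorem and Markov's inequality, outside a set of data of probability $8e^{2k-x'}\le8e^{-x}$, the failing outcomes have total probability less than $\frac12e^{-2k}$.

For such data, every $\theta\in K$ has an outcome that satisfies the event in (S1.4) and does not fail. Thus
$$\sup_KF\le k\log(eQ/k)+\frac k2\log(CmR^2A/k)+3x'.$$
Both logarithms are at most $C[B+\log(2mJ\log n)+\log(1+x/k)]$, and $k\log(1+x/k)\le x$. ∎

**Proof of Lemma 2**

Condition on $X$ and on $(Y_t)_{t\le0}$.

a) Apply Lemma S1 with one affine function for each pair $(t,u)$, $t\le n$, $u\in\tau$. Different leaves have separate parameters, so there are at most $\prod_u(n+1)^{1+dh_u}$ patterns. The factors $1/(2p_t(Y_t))$ at unusable times preserve the martingales in the proof of that lemma. Hence $Ee^{\Lambda_n(M)}\le(n+1)^{k(M)}$, and the asserted bound fails for $M$ with probability at most $e^{-3k(M)}n^{-2}$.

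A tree can be encoded by $2|\tau|-1$ bits, and its lags in unary by at most $k(M)$ bits. So there are at most $8^k$ models of dimension $k$. Since $8<e^3$, a union bound and the Borel–Cantelli lemma finish the proof.

b) Put $\Gamma=(r+1)(B_n+1)+\log\log n$ and $D=r+\lceil4e^{B_n+1}\log n\rceil$. Each symbol has conditional probability at most $1-e^{-B_n-1}$. Some word of length $D$ therefore occurs twice in the sample with probability at most $n^2(1-e^{-B_n-1})^D\le n^{-2}$. Exclude this event. A leaf longer than $D$ then has at most one usable time.

For a word $u$ and a lag $h$ let
$$g(u,h)=\sup_{\theta\in\mathbb R^{2+dh}}\sum_t\log\frac{p\big(Y_t\mid\eta_t+\langle\theta,(\eta_t,1,X_{t-1},\dots,X_{t-h})\rangle\big)}{p(Y_t\mid\eta_t)}\ \ge0 .$$
The sum is over the times $\max(|u|,h)<t\le n$ whose past begins with $u$. Because $\eta_t$ is included as a regressor, $g(u,h)$ bounds the contribution of this leaf to $\Lambda_n(M)$ whether or not $M$ is correct.

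Cut the tree of $M$ at depth $D$, give the new leaves lag $0$, and replace lags above $n$ by $n$. Call the resulting tree $\tau'$; the dimension has not increased. A single time contributes at most $B_n+1$ to $\Lambda_n(M)$. Accounting for unusable times and deep leaves gives
$$\Lambda_n(M)\le2k(M)(B_n+1)+\sum_{u\in\tau'}g(u,h_u). \tag{S1.7}$$

List $\tau'$ lexicographically and divide it into at most $1+k(M)/\log n$ *groups*, each of at most $j_0=\lceil\log n\rceil$ consecutive leaves. Viewed as dyadic intervals, the words of a group are adjacent. The group is therefore determined by one of its words, the position of that word, and the lengths of all its words.

Ignore groups whose sums are all empty. For any other group, let $s$ be the first time appearing in its sums. One of its words is then a prefix of $Y_{s-1}\cdots Y_1$. The *label* of the group consists of $s$, the number of words, the position of that word, and all the lengths and lags. A label and $Y_1,\dots,Y_{s-1}$ determine at most one group.

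Fix a label and condition on $Y_1,\dots,Y_{s-1}$. The sum of $g(u,h_u)$ over the group, restricted to times $t\ge s$, is a statistic of the form in Lemma 1. Its dimension is $k'=\sum_u(2+dh_u)$, its design memory is $D$, and $J\le2^r(j_0+1)$. We pad the horizon to $n$ with times at which $Z_t=0$. Apply Lemma 1 with
$$x=5\log n+\sum_u\big[\log(D+1)+2\log(h_u+2)\big].$$
Each length has $D+1$ possible values and $\sum_{h\ge0}(h+2)^{-2}<1$. The failure probabilities thus sum, over all labels, to at most $21j_0^2n^{-4}$.

We have $\log(D+1)\le C\Gamma$, and hence $x\le5\log n+Ck'\Gamma$. Since $h_u\le n$, also $x\le C(\log n)(\log n+\Gamma)$, so $\log(2mJ\log n)\le C\Gamma$. Every group of every model therefore contributes at most $C(\log n+k'\Gamma)$. The values $k'$ sum to at most $2k(M)$. Substitute in (S1.7) and apply the Borel–Cantelli lemma. ∎

## S2. Proof of Theorem 1

A single model is handled by a standard argument.

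**Lemma S2.** Assume C2 and fix $M$. Almost surely, $\limsup\Lambda_n(M)/n<0$ if $M$ is not correct, and $-k(M)\log2\le\Lambda_n(M)\le O(\log\log n)$ if it is. In the latter case, under C3, the maximum likelihood estimator eventually exists and has error $O(\sqrt{\log\log n/n})$.

*Proof.* Let $W_t$ consist of $\eta_t$ followed by the regressors of $M$, computed from the infinite past. This sequence is stationary, ergodic and square integrable. It lies almost surely in the range $V$ of $EW_tW_t^\top$. For $\varphi\in V$ put
$$F_n(\varphi)=\sum_{t=k(M)}^n\log\frac{p(Y_t\mid\eta_t+\langle\varphi,W_t\rangle)}{p(Y_t\mid\eta_t)} .$$
The parameter $\theta$ corresponds to the projection $\varphi(\theta)$ of $(-1,\theta)$ on $V$. These projections form an affine subspace, which contains $0$ exactly when $M$ is correct.

The score $N_n=\sum_t(Y_t-\sigma(\eta_t))W_t$ has stationary, ergodic, square integrable martingale differences. The law of the iterated logarithm for such sequences (Stout, 1970) gives $|N_n|=O(\sqrt{n\log\log n})$.

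On $|\varphi|\le1$, the negative Hessian of $F_n$ dominates $\sum_t\sigma'(2|W_t|)W_tW_t^\top$. By the ergodic theorem there is $c>0$ such that eventually $F_n(\varphi)\le|N_n||\varphi|-2cn|\varphi|^2$ on this ball. Outside it, concavity gives $F_n(\varphi)\le|\varphi|F_n(\varphi/|\varphi|)\le-cn|\varphi|$. Hence, uniformly on $V$,
$$F_n(\varphi)\le O(\log\log n)-cn\min(|\varphi|^2,|\varphi|).$$
The contribution of the times $t<k(M)$ is bounded above uniformly in $\theta$. This gives both upper bounds, and evaluation at a true parameter gives the lower bound.

Given $X$, every context has positive probability. Under C3 the affine map $\theta\mapsto\varphi(\theta)$ is therefore injective, and the last assertion follows from the same display. ∎

**Proof of Theorem 1**

a) Under C1, $\sum_tP(|X_t|>\epsilon\log t)<\infty$ for all $\epsilon>0$, so $B_n=o(\log n)$ almost surely. Use Lemma 2b) in case (i) and Lemma 2a) in case (ii). In both cases there are constants $\epsilon,C'>0$ such that, almost surely, for all large $n$ and all $M$,
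$$\Lambda_n(M)-k(M)f(n)\le\big(C'-\epsilon k(M)\big)f(n).$$
For a minimal model, of dimension $k_0$ say, the left side is eventually at least $-(k_0+1)f(n)$. So $k(\hat M_n)\le(C'+k_0+1)/\epsilon$, which leaves finitely many models. By Lemma S2, the incorrect ones are eventually rejected because $f(n)=o(n)$. The correct ones of dimension above $k_0$ are rejected because $f(n)/\log\log n\to\infty$.

b) A correct parameter assigns to each infinite past an intercept and a sequence of slopes, padded with zeros. Every word has positive probability given $X$, so by C3 this assignment is the same for all correct models.

Call $u$ *sufficient* if the assignment is constant on the pasts beginning with $u$. For $\mathcal M_0$, require also that it involve no lag beyond $|u|$. Extensions of a sufficient word are sufficient. The sufficient words with no sufficient proper prefix, each with its last nonzero lag (or lag $0$ if there is none), form a correct model. Any other correct model in the family arises from it by splitting leaves or increasing lags, and so has larger dimension.

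c) This follows from a), b) and Lemma S2. ∎

## S3. Proofs of Theorems 2 and 3

Both proofs use that $v\mapsto\log p(y\mid v)$ is $1$-Lipschitz.

**Proof of Theorem 2**

We choose integers $n_j$ and distinct primes $p_j$ recursively. Given $p_1,\dots,p_{j-1}$, let $h=p_1\cdots p_{j-1}$. Let $M_j\in\mathcal M_0$ have the leaves $0,10,\dots,1^h0$ with lag $0$, and the leaf $1^{h+1}$ with lag $h+1$.

Choose $n_j\ge j$ with $k(M_j)f(n_j)\le\frac18\log n_j$, and put $g=\lfloor\frac12\log_2n_j\rfloor$. Take $n_j$ so large that $n_j$ fair tosses contain a run of $h+1+g$ ones with probability at least $1-j^{-2}$. Then choose a new prime $p_j\ge j^2n_j$.

Let $\epsilon_0=1$ and $\epsilon_j=2^{-p_j-3}\epsilon_{j-1}$. With independent phases $\phi_j$ uniform on $\{0,\dots,p_j-1\}$, put
$$X_t=\sum_{j\ge1}\epsilon_j\,2^{(t+\phi_j)\bmod p_j}\in[0,1].$$
If $d>1$, set the other coordinates to zero. Adding $(1,1,\dots)$ is an ergodic rotation of $\prod_j\mathbb Z/p_j\mathbb Z$, by the Chinese remainder theorem. So $X$ is stationary and ergodic.

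Almost surely, for all large $j$, we have $\phi_j+n_j<p_j$, and a run of $h+1+g$ ones ends at some time $n\le n_j$. For $h+2\le t\le n$ consider $\Delta_t=X_{t-1}-X_{t-1-h}$. The terms of index below $j$ cancel. The $j$th term contributes $\kappa2^t\ge\epsilon_j$, where $\kappa$ does not depend on $t$. The later terms contribute at most $\epsilon_j/7$ in absolute value. Hence $\frac12\le\Delta_t/(\kappa2^t)\le2$.

In $M_j$, use the log-odds $\Delta_t/(\kappa2^{n-g})$ at the leaf $1^{h+1}$ and zero elsewhere. The last $g$ times together gain at least $g\log2-\sum_{i\ge0}e^{-2^i}\ge g\log2-1$. The earlier times together lose at most $\sum_{t\le n-g}2^{t-n+g+1}\le4$. Since $f(n)\le f(n_j)$,
$$\Lambda_n(M_j)-k(M_j)f(n)\ge\tfrac38\log n_j-6 .$$
For the one-parameter model, $\Lambda_n=O(\log\log n)$ by Lemma S2. That model is therefore not selected at these times $n$, which tend to infinity with $j$. ∎

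**Proof of Theorem 3**

*The chain.* Choose $\delta>0$ such that $\lambda=1+3\delta$ satisfies $c<1/\lambda$. Let $\xi_t$ be the first coordinate of $X_{t-1}$, and take
$$\eta_t=\xi_t\ \text{ if }Y_{t-1}=0,\qquad\eta_t=-\lambda\xi_t\ \text{ if }Y_{t-1}=1 .$$
The state changes with probability $\sigma(\xi_t)$ from $0$ and $\sigma(\lambda\xi_t)$ from $1$. For a large integer $b$ we use four kinds of step:

| Step | fair | switch | stay | test |
|---|---|---|---|---|
| $\xi_t$ | $0$ | $\lambda b$ | $-\lambda b$ | $-b$ |

The other coordinates are zero, apart from the perturbations introduced below.

*The covariates.* Put $\ell=b^2$ and $T=\lceil e^{(1+\delta)b}\rceil$. A *burst of size $b$* draws an address $v$ uniformly from $\{0,1\}^\ell$ and uses the words
$$u_j=0^{4\ell}\,1\,v\,1^j\,0,\qquad j=1,\dots,\ell .$$
A *$j$-trial* consists of the $|u_j|$ stays and switches that would write $u_j$, oldest symbol first, starting from state $0$, followed by one test.

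For $j,i\le\ell$ and $\nu\le d$, *stage* $(j,i,\nu)$ is a switch followed by $T$ $j$-trials. In its $q$th trial, with test at time $t$, we add $\epsilon_q=(2b+1)^{q-T}\le1$ to coordinate $\nu$ of $X_{t-i}$.

The burst consists of a fair step, $7\ell$ stays, all $d\ell^2$ stages, and $7\ell$ more stays. Its length $N_b=e^{(1+\delta)b+O(\log b)}$ does not depend on $v$.

Let $X$ be the stationary concatenation of i.i.d. pieces. A piece is a burst of size $b\ge b_0$ with probability $e^{-(1+2\delta)b}$, where $b_0$ is large, and is otherwise a single fair step. For $0\le a'<\delta/\lambda$,
$$\sum_be^{-(1+2\delta)b}N_b\,e^{a'(\lambda b+1)}<\infty .$$
So pieces have finite mean length and $X_0$ has an exponential moment. Rescaling $X$ and the slopes gives the prescribed exponent $a$ without changing $\hat M_n$.

The process $X$ is a function of a stationary, irreducible, aperiodic chain on a countable set, which records the current piece and the position in it. Such a chain is ergodic and $\beta$-mixing (Bradley, 2005, Theorem 3.2), and hence so is $X$. Every piece starts with a fair step, so the pieces starting at positive times, together with their outputs, are i.i.d.

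*Good bursts.* An *error* is a switch that keeps the state, a stay that changes it, or a test that changes it from state $1$. Each step is an error with conditional probability at most $e^{-\lambda(b-1)}$, and $N_be^{-\lambda(b-1)}\to0$.

Without errors, a stage entered in state $1$ moves to $0$ and performs its tests from state $0$ until one of them changes the state. All its later trials then write the complementary word, and it ends in state $1$. The probability that $T$ tests from state $0$ all keep the state is at most $\exp(-e^{\delta b}/2)$.

Call a burst *good* if its fair step outputs $1$, it has no errors, and in each stage some test changes the state. For large $b$ this has probability at least $1/4$.

Given $n$, take $b=\lfloor\lambda^{-1}\log n\rfloor$. For some $\kappa>0$, the first $\lfloor\kappa n\rfloor$ pieces starting at positive times eventually lie within $[1,n]$. The probability that none is a good burst of size $b$ is at most $\exp(-\kappa n^{\delta/\lambda}/8)$ for large $n$, which is summable.

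Next consider a burst of size $b$ among the first $n$ pieces, and replace its output by ones. The modified sequence is independent of its address. The address therefore appears among the first $n$ modified symbols with probability at most $n2^{-\ell}$, and $n^2\,2^{-b^2}$ is summable in $n$. So almost surely, for all large $n$, the sample contains a good burst of size $b$ whose address does not appear in the modified sample. Fix such a burst.

*Where its words occur.* The burst begins and ends with $7\ell$ ones, and $|u_j|\le7\ell$. An occurrence of $u_j$ in the sample that is not contained in the burst would survive the modification, so there is none. Inside the burst, the only runs of more than $2\ell+1$ zeros are those containing the block $0^{4\ell}$ of an uncomplemented trial. Hence the usable times with context $u_j$ are exactly the tests made from state $0$ in the $j$-trials of this burst.

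*The overfitted model.* Let $M_n\in\mathcal M_0$ have the smallest tree containing $u_1,\dots,u_\ell$, which has $6\ell+3$ leaves. Give each $u_j$ lag $\ell$ and every other leaf lag $1$. Then $k(M_n)=d\ell^2+O(\ell)$. Use the true coefficients at the other leaves.

At every test, the unperturbed value of $X_{t-i,\nu}$, $i\le\ell$, is the same number $x_{i\nu}$. Let $q(j,i,\nu)$ be the trial of stage $(j,i,\nu)$ whose test changes the state. At the leaf $u_j$ use the log-odds
$$\xi_t+\sum_{i\le\ell}\sum_{\nu\le d}\frac{2b}{\epsilon_{q(j,i,\nu)}}\,(X_{t-i,\nu}-x_{i\nu}).$$
Only one term of the double sum is nonzero in a given stage.

At the test that changes the state, the log-odds rise from at most $1-b$ to at least $b$, a gain of at least $b-2$. The earlier tests of the stage lose at most $\sum_{s\ge1}2b(2b+1)^{-s}=1$. There are at most $7\ell$ unusable times, each losing at most $\log2$. Therefore
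$$\Lambda_n(M_n)\ge d\ell^2(b-3)-7\ell=\big(\lambda^{-1}-o(1)\big)\,k(M_n)\log n .$$

If $f(n)\le c\log n$, then for some constant $c''>0$ and all large $n$,
$$\Lambda_n(\hat M_n)\ge\Lambda_n(M_n)-k(M_n)f(n)\ge c''(\log n)^5 .$$
Lemma 2a) now gives $k(\hat M_n)\ge c'(\log n)^4$. ∎
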